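# Joint Blind Source Separation of Arbitrarily Many Gaussian Sources with Two Sensors per Dataset

Claude

*Autonomous unpublished manuscript*

*Abstract* — Second-order joint blind source separation (J-BSS) leads to a double coupled canonical polyadic decomposition (DC-CPD). With $N$ sensors per dataset, this decomposition is never unique for $N^2$ or more sources, however many datasets and time frames are available. We show that this limit disappears when the positive semidefiniteness of the source covariances is taken into account. Two sensors per dataset and one joint covariance matrix then suffice for any number of sources, which may be Gaussian, white and stationary. We assume that the mixing matrices are randomly perturbed, and that the source covariances satisfy a quantitative form of the identifiability condition for determined mixtures. No rank or sparsity assumption is made, and the noise covariance is unknown. We prove that every positive semidefinite decomposition is close to the true one, and we give a polynomial-time algebraic algorithm. For $M$ datasets drawn from a population, we obtain a necessary and sufficient condition for asymptotic uniqueness that does not involve the number of sensors. Under this condition the squared error is $O(\log^2M/M)$. For generic low-rank source covariances without noise, the mixing matrices and the source signals are recovered exactly.

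## I. Introduction

Joint blind source separation (J-BSS) exploits the dependence between corresponding sources in several datasets. This dependence can make even stationary white Gaussian sources separable. For invertible mixing matrices the theory is well developed: second-order identification fails only when two sources have equivalent covariance structures across the datasets [1], [2].

Underdetermined mixtures, with more sources $R$ than sensors $N$, have been approached through coupled tensor decompositions [3]–[5]. Gong, Lin, Cong and De Lathauwer [4] showed that the cross-covariances between $M$ datasets admit a double coupled canonical polyadic decomposition (DC-CPD). Their algebraic algorithm uses nonstationary sources and reaches $R=2,5,10$ for $N=2,3,4$, for every $M\ge2$. Detection mappings of higher order relax these conditions [5].

However, no refinement of the unconstrained DC-CPD can reach $R=N^2$. At that point $R$ generic rank-1 matrices span $\mathbb C^{N\times N}$, so almost every choice of mixing matrices fits the data exactly. The usual ways to handle more sources rely on non-Gaussianity [6] or sparsity [7]. Stacking the datasets does not remove the difficulty, since there are in general $RM$ linearly independent source signals and only $NM$ observations.

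The unconstrained DC-CPD ignores one fact that always holds in J-BSS: the coefficients of each source form a positive semidefinite matrix. We show that, with this constraint, *additional datasets can replace all but two of the sensors*. To our knowledge, this is the first guarantee for J-BSS of stationary white Gaussian sources in which $R$ is not bounded in terms of $N$.

We use several known ideas. The noise model comes from approximate factor analysis [8], and the perturbation model from smoothed analysis [9]. The description of all decompositions of a positive semidefinite matrix is classical, see [10]. Our uniform probabilistic estimate adapts the PAC-Bayesian margin argument of [11]. The algorithm builds on rank-1 detection [4], [12] and ends with the eigenvalue step of [13]. The new ingredient is a transfer principle: rank-1 structure seen through two sensors in many datasets must already be present, approximately, in the unmixed sources.

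Section II states the model. Sections III and IV prove the main results, *Theorem 1* on uniqueness and *Theorem 2* on computation. The exact low-rank case is *Theorem 3*. Section V gives the necessary and sufficient condition for populations of datasets, *Theorem 4*, and examines the assumptions. Section VI concludes.

*Notation:* The superscripts $*$, $T$, $H$ and $\dagger$ denote conjugate, transpose, conjugate transpose and pseudo-inverse. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma_k$ for the $k$th largest singular value. The standard basis vectors are $e_i$, and $\operatorname{off}(D)$ is $D$ with its diagonal set to zero. The Kronecker product is $\otimes$, and $u\wedge v\triangleq u\otimes v-v\otimes u$.

## II. Problem Formulation

### A. Positive DC-CPD

Let $N,R\ge2$, and consider the datasets

$$x^{(m)}=A^{(m)}s^{(m)}+n^{(m)},\qquad A^{(m)}=[a_1^{(m)},\dots,a_R^{(m)}]\in\mathbb C^{N\times R},\qquad m=1,\dots,M.$$

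The sources have zero mean and unit variance, and are uncorrelated with the noise. For $r\ne t$, the sources $s_r^{(m)}$ and $s_t^{(n)}$ are uncorrelated. Let $C_r$ be the $M\times M$ matrix with entries $c_r^{(m,n)}=\mathbb E\{s_r^{(m)}s_r^{(n)*}\}$. The covariance matrix of the stacked observations is

$$\Sigma=\sum_{r=1}^R\Sigma_r+\Psi,\qquad \Sigma_r=\big[c_r^{(m,n)}a_r^{(m)}a_r^{(n)H}\big]_{m,n=1}^M,\qquad C_r\succeq0,\qquad 0\preceq\Psi\preceq\nu^2I.\tag{1}$$

Here $\nu\ge1$ is a fixed bound. The noise covariance $\Psi$ is otherwise arbitrary, and may be zero. Without noise and without the constraint $C_r\succeq0$, (1) is the DC-CPD of [4] with one slice per tensor.

*Definition 1:* A *positive DC-CPD* of $\Sigma$ is any representation of the form (1), with parameters $\tilde A^{(m)},\tilde C_r,\tilde\Psi$. These parameters need not be normalized, and some of the $R$ terms may vanish.

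We measure the error, modulo scaling and permutation, by

$$\varepsilon=\frac1M\sum_{m=1}^M\ \min_{j(\cdot)}\ \sum_{r=1}^R\operatorname{dist}^2\big(a_r^{(m)},\ \mathbb C\,\tilde a_{j(r)}^{(m)}\big),$$

where $j(\cdot)$ runs over permutations. The *aligned* error $\varepsilon_{\rm al}$ uses one permutation for all datasets. For mixing entries of modulus at most one, $\varepsilon\le\varepsilon_{\rm al}\le NR$.

### B. Basic assumptions

The following assumptions concern the true parameters only. The matrices $C_r$ are deterministic, and $d>0$.

**(A1)** The entries $a_{ir}^{(m)}$ of the mixing matrices are independent, lie in the unit disc, and have densities bounded by $1/(\pi\rho^2)$.

**(A2)** For all $r\ne t$ and all $x,y\in\mathbb C^M$,

$$\sum_{m,n}\big|x_mc_t^{(m,n)}-c_r^{(m,n)}y_n\big|^2\ \ge\ d\,\big(\|x\|^2+\|y\|^2\big).\tag{2}$$

**(A3)** Inequality (2) also holds for $r=t$, whenever $\sum_m(x_m+y_m)=0$.

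Assumption (A1) is a quantitative form of genericity. It holds if arbitrary entries of modulus at most $1-\rho$ are perturbed independently and uniformly in a disc of radius $\rho$.

Assumptions (A2) and (A3) do not involve the sensors. The first says that the sources have different correlation patterns, and quantifies the identifiability condition for determined mixtures [1], [2]. The second says that each source links the datasets well enough to be aligned across them.

Put $\lambda=\max_r\|C_r\|$, so that $1\le\lambda\le M$. Taking $x=e_m$ and $y=0$ in (2), and using $C_r^2\preceq\lambda C_r$, gives

$$d\le\sum_n|c_r^{(m,n)}|^2\le\lambda.\tag{3}$$

Thus $d$ and $\lambda$ bracket the effective number of datasets with which a given dataset is correlated. They have the same order in the examples of Section V.

Fix a failure probability $\zeta\in(0,1)$ and let

$$K=NR\nu/(\rho\zeta).$$

We write $u\lesssim v$ if $u\le K^\kappa v$ for an absolute constant $\kappa$. The proofs exclude a bounded number of events of probability at most $\zeta$. Dividing $\zeta$ by that number changes only $\kappa$.

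### C. A latent factorization

Let $\mathcal H=\mathcal H_0\oplus\mathcal H_1\oplus\dots\oplus\mathcal H_R$, with $\mathcal H_0=\mathbb C^{NM}$ and $\mathcal H_r=\mathbb C^M$ for $r\ge1$. Let $P_r$ be the orthogonal projector onto $\mathcal H_r$, and put $g_r^{(m)}=C_r^{1/2}e_m\in\mathcal H_r$.

Let $G_m:\mathcal H\to\mathbb C^R$ have rows $g_1^{(m)H},\dots,g_R^{(m)H}$. Let $E_m:\mathcal H\to\mathbb C^N$ apply the $m$th block row of $\Psi^{1/2}$ to the component in $\mathcal H_0$. Define

$$F_m=A^{(m)}G_m+E_m,$$

and stack these matrices into $G$, $E$ and $F$. Then $G_mG_n^H=\operatorname{diag}(c_1^{(m,n)},\dots,c_R^{(m,n)})$, and

$$FF^H=\Sigma,\qquad FP_rF^H=\Sigma_r,\qquad \|G\|^2=\lambda,\qquad\|G\|_F^2=RM,\qquad\|E\|\le\nu.$$

Moreover $\|F\|^2\lesssim\lambda$ and $\|F_m\|_F\lesssim1$. By (3), the matrix $\Gamma_m\triangleq G_mG^H$ has orthogonal rows with squared norms in $[d,\lambda]$.

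The matrix $F$ describes the observed problem, while $G$ describes the problem with one perfect sensor per source. The next lemma is a stable version, for $G$, of the coupled Schur lemma of [2].

*Lemma 1:* Let $X$ be Hermitian on $\mathcal H$, let $D_1,\dots,D_M\in\mathbb C^{R\times R}$, and put $\Delta=\sum_m\|G_mXG^H-D_m\Gamma_m\|_F^2$. Under (A2),

$$\sum_m\|\operatorname{off}(D_m)\|_F^2\le4\Delta/d.$$

If (A3) also holds, there is a real diagonal $\Theta$ with $\sum_m\|D_m-\Theta\|_F^2\le4\Delta/d$.

*Proof:* Let $D$ be block diagonal with blocks $D_m$. Since $GXG^H$ is Hermitian, $\|DGG^H-GG^HD^H\|_F^2\le4\Delta$. Entry $(r,t)$ of block $(m,n)$ of this matrix is $x_mc_t^{(m,n)}-c_r^{(m,n)}y_n$, with $x_m=(D_m)_{rt}$ and $y_n=(D_n)_{tr}^*$. For $r\ne t$, apply (A2). For $r=t$, subtract $\Theta_{rr}=M^{-1}\sum_m\operatorname{Re}x_m$ from all entries of $x$ and $y$, and apply (A3). ∎

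## III. Uniqueness

*Theorem 1:* Assume (A1) and (A2). With probability at least $1-\zeta$, and simultaneously for all admissible $\Psi$, every positive DC-CPD of $\Sigma$ satisfies

$$\varepsilon\ \le\ K^{\kappa}\,\frac{\lambda\,(1+\log\lambda)^2}{d^2},$$

where $\kappa$ is an absolute constant. If (A3) also holds, the same bound applies to $\varepsilon_{\rm al}$.

No relation between $R$ and $N$ is required. When $d$ and $\lambda$ are comparable, the error is small as soon as $d$ exceeds a polynomial in $K$.

Write $\ell_0=1+\log\lambda$. The proof rests on the following transfer principle, proved in Appendix I.

*Lemma 2:* Assume (A1). With probability at least $1-2\zeta$, the following hold for all admissible $\Psi$ and all operators $X$ on $\mathcal H$ with $\|X\|\le1$.

(a) If $\operatorname{rank}(F_mX)\le1$ for every $m$, then $\sum_m\sigma_2^2(G_mXG^H)\lesssim M\ell_0^2$.

(b) If $\|FX\|\le\nu$, then $\|GXG^H\|_F^2\lesssim M\ell_0^2$.

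We now prove *Theorem 1* in three steps.

*(i) Lift the competing decomposition to $\mathcal H$.*

Let $\Sigma=\sum_j\tilde\Sigma_j+\tilde\Psi$ be a positive DC-CPD. Define

$$X_j=F^\dagger\tilde\Sigma_jF^{\dagger H}\quad(1\le j\le R),\qquad X_0=I-\sum_{j=1}^RX_j.\tag{4}$$

We have $\tilde\Sigma_j\succeq0$ and $\sum_j\tilde\Sigma_j\preceq FF^H$. Hence $0\preceq X_j\preceq I$ for $0\le j\le R$, and

$$FX_jF^H=\tilde\Sigma_j\quad(j\ge1),\qquad FX_0F^H=\tilde\Psi.$$

In particular, $\|FX_0\|\le\nu$. For $j\ge1$, the matrix $F_mX_jF_m^H$ is a multiple of $\tilde a_j^{(m)}\tilde a_j^{(m)H}$. Since $X_j\succeq0$, this implies

$$\operatorname{range}(F_mX_j)\subseteq\mathbb C\,\tilde a_j^{(m)}.\tag{5}$$

Put $Y_{j,m}=G_mX_jG^H$, so that $\|Y_{j,m}\|\le\sqrt\lambda$ and $\sum_{j=0}^RY_{j,m}=\Gamma_m$. For $j\ge1$, let $Z_{j,m}$ be the leading term in the singular value decomposition of $Y_{j,m}$. Set

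$$\eta_m=\|Y_{0,m}\|_F+\sum_{j\ge1}\big(\|Y_{j,m}-Z_{j,m}\|_F+\|E_mX_jG^H\|_F\big).$$

*Lemma 2* and the bound $\|EX_jG^H\|_F^2\le\nu^2RM$ give $\sum_m\eta_m^2\lesssim M\ell_0^2$.

*(ii) Reduce to the determined problem.*

Suppose first that $\eta_m\le\sqrt d/2$. The matrix $Z_m=\sum_{j\ge1}Z_{j,m}$ satisfies $\|Z_m-\Gamma_m\|_F\le\eta_m$. It therefore has rank $R$, and $\|Z_m^\dagger\|\le2/\sqrt d$.

The left factors of its $R$ rank-1 summands must then form an invertible $R\times R$ matrix $B$. Define

$$D_{j,m}=Be_je_j^TB^{-1}=Z_{j,m}Z_m^\dagger.$$

These matrices are idempotent, have trace one, and sum to $I$. They satisfy $Z_{j,m}=D_{j,m}Z_m$ and $\|D_{j,m}\|\le2\sqrt{\lambda/d}$. Consequently,

$$\|Y_{j,m}-D_{j,m}\Gamma_m\|_F\lesssim\eta_m\sqrt{\lambda/d}.\tag{6}$$

If $\eta_m>\sqrt d/2$, put $D_{j,m}=0$. Then (6) still holds, because $\|Y_{j,m}\|_F\le\sqrt{R\lambda}$.

Now set

$$\delta_m=\sum_{j\ge1}\|\operatorname{off}(D_{j,m})\|_F+\eta_m\sqrt\lambda/d.$$

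By (6) and *Lemma 1*, applied to each $X_j$,

$$\sum_m\delta_m^2\lesssim M\lambda\ell_0^2/d^2.\tag{7}$$

*(iii) Identify the mixing vectors.*

Suppose that $\delta_m<1/(2R)$. Then $\eta_m\le\sqrt d/2$, so each $D=D_{j,m}$ is one of the idempotents above, and

$$|D_{rr}(1-D_{rr})|=\Big|\sum_{t\ne r}D_{rt}D_{tr}\Big|\le\delta_m^2.$$

Thus every entry of the $R\times R$ array $[(D_{j,m})_{rr}]_{j,r}$ lies within $\delta_m$ of $0$ or $1$. All its row and column sums equal one, so rounding gives a permutation matrix. We obtain a permutation $j(\cdot)$ with $\|D_{j(r),m}e_r-e_r\|\le2\delta_m$.

Let $j=j(r)$ and $z=\Gamma_m^\dagger e_r$, so that $\|z\|\le d^{-1/2}$. Then

$$F_mX_jG^Hz=A^{(m)}D_{j,m}e_r+A^{(m)}(Y_{j,m}-D_{j,m}\Gamma_m)z+E_mX_jG^Hz.$$

By (5), the left side is a multiple of $\tilde a_j^{(m)}$. By (6), the distance from the right side to $a_r^{(m)}$ is $\lesssim\delta_m$. The contribution of dataset $m$ to $M\varepsilon$ is therefore $\lesssim\delta_m^2$. This is also true when $\delta_m\ge1/(2R)$, since the contribution never exceeds $NR$. Inequality (7) now proves the bound on $\varepsilon$.

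Under (A3), replace $\operatorname{off}(D_{j,m})$ in the definition of $\delta_m$ by $D_{j,m}-\Theta_j$, with $\Theta_j$ from *Lemma 1*. The argument is unchanged. The rounded value of $(D_{j,m})_{rr}$ is now within $2\delta_m<1/2$ of $(\Theta_j)_{rr}$, so it does not depend on $m$. ∎

## IV. Algebraic Algorithm

### A. Rank-1 detection across datasets

Factor $\Sigma=QQ^H$, where $Q\in\mathbb C^{NM\times p}$ has full column rank. Let $u_m^H$ and $v_m^H$ be the first two rows of the $m$th block row of $Q$. Define

$$\mathcal W=\operatorname{span}\{u_m\wedge v_m:\ m=1,\dots,M\},$$

and let $\mathcal P$ be the orthogonal projector onto $\mathcal W^\perp$.

The operation $\wedge$ is the coupled rank-1 detection mapping of [4], applied to single columns. It cancels the interaction of each source with itself. As datasets accumulate, $\mathcal W$ approximately captures the interactions between different sources. This suggests looking for matrices $X$ such that every $Xu_m\wedge u_m$ is close to $\mathcal W$.

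*Definition 2:* For $\mu\ge0$, the *detection form* on the real space of Hermitian $p\times p$ matrices is

$$q(X)=\sum_m\big\|(Q\otimes Q)\,\mathcal P\,(Xu_m\wedge u_m)\big\|^2+\mu\big(\|QX\|_F^2+\|X\|_F^2\big).\tag{8}$$

The algorithm is given in Table I. It does not require knowledge of $\rho$, $\nu$, $d$ or $\lambda$. If a step is undefined, it returns arbitrary vectors.

**TABLE I. ALGEBRAIC ALGORITHM FOR POSITIVE DC-CPD**

| **Input:** $\Sigma$, $R$ and $\mu$. |
|---|
| **1:** Factor $\Sigma=QQ^H$ and construct the form (8). |
| **2:** Compute generalized eigenvectors $X_1,\dots,X_R$ of $q(X)$ relative to $\lVert QXQ^H\rVert_F^2$, for the $R$ smallest eigenvalues, such that the matrices $Y_t=QX_tQ^H$ are orthonormal. |
| **3:** Draw $m$ uniformly from $\{1,\dots,M\}$. For $i=1,2$, let the $t$th column of $V_i\in\mathbb C^{NM\times R}$ be the column of $Y_t$ that belongs to sensor $i$ of dataset $m$. |
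| **4:** Compute unit eigenvectors $w_1,\dots,w_R$ of $V_1^\dagger V_2$, and put $\hat\Sigma_r=\sum_t(w_r)_tY_t$. |
| **Output:** For all $n$ and $r$, a dominant left singular vector $\tilde a_r^{(n)}$ of the $n$th block row of $\hat\Sigma_r$. |

### B. Recovery for source covariances of any rank

*Theorem 2:* Assume (A1)–(A3). Let $\ell=1+\log M$ and $\mu=M\ell^2$. With probability at least $1-\zeta$, the output of Table I satisfies

$$\varepsilon_{\rm al}\ \le\ \Big(\frac{K\lambda}{d}\Big)^{\kappa}\,\frac{M\ell^2}{d^2},$$

where $\kappa$ is an absolute constant. The matrix $\Psi$ may depend on the mixing matrices.

Since $FF^H=QQ^H$, we have $F=QU^H$ for an isometry $U$. In the analysis we may therefore replace $Q$ by $F$, and let $X$ range over the Hermitian operators on $\mathcal H$ with $X=\Pi X\Pi$, where $\Pi=UU^H$. Then

$$P_ru_m=a_{1r}^{(m)*}g_r^{(m)},\qquad P_rv_m=a_{2r}^{(m)*}g_r^{(m)},$$

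which gives, even in the presence of noise, the exact identity

$$(P_r\otimes P_r)\,\mathcal W=\{0\},\qquad r=1,\dots,R.\tag{9}$$

In $\mathbb C^{RM}$, let $J_{r,m}$ be the orthogonal projector onto the vectors that are supported on the coordinates of source $r$ and are orthogonal to $Gg_r^{(m)}$. Thus $\sum_rJ_{r,m}$ projects onto the orthogonal complement of $\operatorname{range}(\Gamma_m^H)$. The following estimates are proved in Appendix II.

*Lemma 3:* Assume (A1). With probability at least $1-3\zeta$, the following hold for all admissible $\Psi$.

(a) $\|G\xi\|^2\lesssim\|F\xi\|^2+\ell\|\xi\|^2$ for all $\xi\in\mathcal H$.

(b) $\sum_m|z^H(P_ru_m\wedge u_m)|^2\lesssim\ell\|z\|^2$ for all $r\ge1$ and all $z\in\mathcal H\otimes\mathcal H$ orthogonal to $\mathcal W$.

(c) For all linear maps $Y:\mathcal H\to\mathbb C^{RM}$,

$$\sum_{m,r}\|J_{r,m}YG_m^H\|_F^2\lesssim\sum_{m,r}|a_{1r}^{(m)}|^2\|J_{r,m}Yu_m\|^2+\ell\|Y\|_F^2.$$

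We prove *Theorem 2* in four steps. Write $P_\theta=\sum_{r\ge1}\theta_rP_r$ and $\Sigma_\theta=\sum_r\theta_r\Sigma_r$.

*(i) The true solutions have small cost.*

For $\theta\in\mathbb R^R$, put $X_\theta=\Pi P_\theta\Pi$. Then $FX_\theta F^H=\Sigma_\theta$. Since $F\Pi=F$ and $\mathcal W\subseteq\operatorname{range}(\Pi\otimes\Pi)$, the sum over $m$ in (8) is the same for $X_\theta$ as for $P_\theta$.

By *Lemma 3*(b), the vectors $z_m=\mathcal P(P_\theta u_m\wedge u_m)$ satisfy $\|\sum_mz_mz_m^H\|\lesssim\ell\|\theta\|^2$. Hence

$$\sum_m\|(F\otimes F)z_m\|^2\lesssim\ell\|\theta\|^2\|F\|_F^4\lesssim M^2\ell\|\theta\|^2.$$

As $\operatorname{rank}\Pi\le NM$, we also have $\|FX_\theta\|_F^2+\|X_\theta\|_F^2\lesssim M\|\theta\|^2$. Therefore

$$q(X_\theta)\lesssim M^2\ell^2\|\theta\|^2.\tag{10}$$

*(ii) Every matrix of small cost is close to a true solution.*

For a general $X$, put $z_m=\mathcal P(Xu_m\wedge u_m)$, and note that $\sum_m\|z_m\|^2\lesssim\|FX\|_F^2$. Apply *Lemma 3*(a) in both tensor factors. Since $\|F\|^2\lesssim M$ and $\ell\le M$,

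$$\sum_m\|(G\otimes G)z_m\|^2\lesssim\sum_m\big(\|(F\otimes F)z_m\|^2+M\ell\|z_m\|^2\big)\lesssim q(X).$$

The spaces $G\mathcal H_r$ are mutually orthogonal. Using (9) and then (3), we get

$$\|(G\otimes G)z_m\|^2\ge\sum_r\|GP_rXu_m\wedge GP_ru_m\|^2\ge2d\sum_r|a_{1r}^{(m)}|^2\|J_{r,m}GXu_m\|^2.$$

*Lemma 3*(a) also gives $\ell\|GX\|_F^2\lesssim q(X)/M\le q(X)/d$. Thus *Lemma 3*(c), with $Y=GX$, yields

$$\sum_m\min_{D_m}\|G_mXG^H-D_m\Gamma_m\|_F^2=\sum_{m,r}\|J_{r,m}GXG_m^H\|_F^2\lesssim q(X)/d.$$

By *Lemma 1* and $\|\Gamma_m\|^2\le\lambda$, there is $\theta\in\mathbb R^R$ with $\|G(X-P_\theta)G^H\|_F^2\lesssim\lambda q(X)/d^2$.

Let $A$ be block diagonal with blocks $A^{(m)}$. Then

$$FXF^H-\Sigma_\theta=AG(X-P_\theta)G^HA^H+AGXE^H+EXF^H.$$

The last two terms have squared Frobenius norm $\lesssim q(X)/M$, and $1/M\le\lambda/d^2$. We conclude that

$$\min_{\theta\in\mathbb R^R}\|FXF^H-\Sigma_\theta\|_F^2\lesssim\lambda\,q(X)/d^2.\tag{11}$$

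*(iii) Step 2 finds the span of $\Sigma_1,\dots,\Sigma_R$.*

For the rest of this proof, $\lesssim$, $\asymp$ and $O(\cdot)$ hide fixed powers of $K\lambda/d$. Matrix errors are measured in Frobenius norm. Put $\delta=\sqrt M\,\ell/d$. Since $\varepsilon_{\rm al}\le NR$, we may assume that $\delta$ is smaller than any required fixed negative power of $K\lambda/d$. The same then holds for $\ell/d\le\delta$.

Applying *Lemma 3*(a) to vectors in the range of $G_m^H$ shows that

$$\text{all singular values of }FG_m^H\text{ are }\asymp\sqrt d.\tag{12}$$

Hence $\|GP_\theta F^H\|_F^2=\sum_m\|FG_m^H\operatorname{diag}(\theta)\|_F^2\asymp Md\|\theta\|^2$. Applying *Lemma 3*(a) to the columns of $P_\theta F^H$, and using $\Sigma_\theta=AGP_\theta F^H$, gives

$$\|\Sigma_\theta\|_F\asymp\sqrt{Md}\,\|\theta\|,\qquad\theta\in\mathbb C^R.\tag{13}$$

By (10), (13) and the min-max principle, the $R$ eigenvalues in step 2 are $\lesssim M\ell^2/d$. Rescale the $Y_t$ to norm $\sqrt{Md}$, which does not affect the output. Then (11) gives

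$$Y_t=\Sigma_{b_t}+O(\delta\sqrt{Md})\tag{14}$$

for some $b_t\in\mathbb R^R$. Since the $Y_t$ are orthogonal, (13) and (14) show that $B=[b_1,\dots,b_R]$ satisfies $\|B\|,\|B^{-1}\|\lesssim1$.

*(iv) Steps 3 and 4 separate the sources.*

The column of $\Sigma_r$ for sensor $i$ of dataset $m$ is $a_{ir}^{(m)*}Fg_r^{(m)}$. By (14) and Markov's inequality for the random index $m$, with probability at least $1-\zeta$,

$$V_i=FG_m^H\operatorname{diag}\big(a_{i1}^{(m)*},\dots,a_{iR}^{(m)*}\big)B+O(\delta\sqrt d),\qquad i=1,2.$$

Let $\tau_r=(a_{2r}^{(m)}/a_{1r}^{(m)})^*$. By (A1), each of the events $|a_{1r}^{(m)}|<h$ and $|\tau_r-\tau_t|<h$, $r\ne t$, has probability at most $h^2/\rho^2$. For $h=\rho\sqrt\zeta/R$, the probability that any of them occurs is at most $\zeta$. If none occurs, (12) gives $\|V_1^\dagger\|\lesssim d^{-1/2}$, and therefore

$$BV_1^\dagger V_2B^{-1}=\operatorname{diag}(\tau_1,\dots,\tau_R)+O(\delta).$$

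By Gershgorin's theorem, exactly one eigenvalue lies within $O(\delta)$ of each $\tau_r$. After relabeling, the eigenvector equation gives $Bw_r=\alpha_re_r+O(\delta)$ with $|\alpha_r|\asymp1$. Thus

$$\hat\Sigma_r=\alpha_r\Sigma_r+O(\delta\sqrt{Md}).$$

The $n$th block row of $\hat\Sigma_r$ is then $\alpha_ra_r^{(n)}(Fg_r^{(n)})^H+S_{r,n}$, where $\sum_n\|S_{r,n}\|_F^2\lesssim\delta^2Md$. Its second singular value is at most $\|S_{r,n}\|$. Projecting onto the orthogonal complement of its dominant left singular vector gives

$$|\alpha_r|\,\|Fg_r^{(n)}\|\,\operatorname{dist}\big(a_r^{(n)},\mathbb C\,\tilde a_r^{(n)}\big)\le2\|S_{r,n}\|.$$

Squaring, summing and using (12) proves $\varepsilon_{\rm al}\lesssim\delta^2$. ∎

### C. Exact recovery for low-rank source covariances

Suppose now that $c_r^{(m,n)}=g_r^{(m)H}g_r^{(n)}$ with $g_r^{(m)}\in\mathbb C^L$. This means that the versions of each source span an $L$-dimensional signal space. We drop the unit-variance normalization.

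*Theorem 3:* Let $\Psi=0$, $N\ge2$, $L\ge2$, $R\ge3$ and

$$M\ge L^2R(R-1)/2.$$

For Lebesgue-almost all $A^{(m)}$ and $g_r^{(m)}$:

- Every noiseless positive DC-CPD of $\Sigma$ consists of the terms $\Sigma_1,\dots,\Sigma_R$. No rank constraint is imposed on the competing $\tilde C_r$.
- Table I with $\mu=0$ recovers the mixing matrices exactly, up to column scaling and one common permutation.
- All source contributions $a_r^{(m)}s_r^{(m)}$ can be recovered exactly from the observations.

*Proof:* Take $\mathcal H_r=\mathbb C^L$ and omit $\mathcal H_0$. We need two properties. Each says that a matrix, polynomial in the real and imaginary parts of the parameters, attains its largest possible rank. One example therefore suffices for each.

First, $\mathcal W=\bigoplus_{r<t}\mathcal H_r\wedge\mathcal H_t$. The inclusion $\subseteq$ follows from (9). The right side has dimension $L^2R(R-1)/2\le M$. Each of its standard basis elements can be realized as $u_m\wedge v_m$, with $u_m\in\mathcal H_r$ and $v_m\in\mathcal H_t$. This property also implies that the $u_m,v_m$ span $\mathcal H$, so $F$ is injective.

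Second, a linear map $B:\mathcal H\to\mathcal H_r$ with $Bu_m\wedge P_ru_m=0$ for all $m$ is a multiple of $P_r$. To construct an example, suppose that $Bu\wedge P_ru=0$ for *every* $u\in\mathcal H$. Taking $u\in\mathcal H_r$ shows that $B$ is scalar on $\mathcal H_r$. It follows that $Bu'\wedge u=0$ for all $u'\perp\mathcal H_r$ and $u\in\mathcal H_r$, so $Bu'=0$ because $L\ge2$. Now $u_m$ can be any vector of $\mathcal H$. We can thus choose the $u_m$ successively, each lowering the dimension of the solution space until it equals one. This takes fewer than $RL^2\le M$ steps.

*Uniqueness.* The operators (4) satisfy $\sum_{j\ge1}X_j=I$, since $F$ is injective. For $\xi,\xi'\in\operatorname{range}(X_j)$, (5) shows that $\xi\wedge\xi'\perp\mathcal W$. Hence $\xi\xi'^T-\xi'\xi^T$ is block diagonal. Its rank is at most two, and each nonzero skew-symmetric block has rank at least two. So whenever $\operatorname{rank}X_j\ge2$, the range of $X_j$ lies in a single $\mathcal H_r$.

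Suppose that $k$ of the spaces $\mathcal H_r$ contain no such range. Then at most $k$ of the $X_j$ have rank one, and their sum must act as the identity on a space of dimension $kL$. This forces $k=0$. Each $\mathcal H_r$ therefore carries exactly one $X_j$, which equals $P_r$.

*Computation.* By the two properties, $q(X)=0$ if and only if $X=P_\theta$ for some $\theta\in\mathbb R^R$. Thus (14) holds without error. Generically, $FG_m^H$ has full column rank, the $a_{1r}^{(m)}$ are nonzero, and the $\tau_r$ are distinct. Steps 3 and 4 then return nonzero multiples of the $\Sigma_r$, whose scales follow from $\sum_r\Sigma_r=\Sigma$.

*Sources.* Almost surely there is $\xi\in\mathcal H$ with $s_r^{(m)}=g_r^{(m)H}\xi$ for all $r,m$, so the stacked observation is $x=F\xi$. Then $\Sigma_r\Sigma^\dagger x=FP_r\xi$, whose $m$th block is $a_r^{(m)}s_r^{(m)}$. ∎

For example, with $L=2$ and two sensors per dataset, 24 datasets separate four sources and 180 datasets separate ten.

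## V. Discussion

### A. A necessary and sufficient condition for populations

Let $\Omega$ be a compact connected metric space with a probability measure of full support. Dataset $m$ has an unobserved attribute $\omega_m\in\Omega$. We assume that the empirical distribution of these attributes converges weakly to the given measure, as it does almost surely under independent sampling. Let

$$c_r^{(m,n)}=k_r(\omega_m,\omega_n)\quad(m\ne n),\qquad c_r^{(m,m)}=1,$$

where the $k_r$ are continuous positive semidefinite kernels with $0<k_r(\omega,\omega)\le1$. Each source may thus have a component that is specific to its dataset. Call $k_r$ and $k_t$ *equivalent* if $k_t(\omega,\omega')=h(\omega)k_r(\omega,\omega')h(\omega')^*$ for a continuous function $h$.

*Theorem 4:* Fix $N,R\ge2$, $\rho$, $\nu$ and the kernels. Assume (A1), and let $M\to\infty$.

(a) If no two kernels are equivalent, then (A2) and (A3) hold with $d=\gamma M$, for some $\gamma>0$ and all large $M$. Consequently $\varepsilon_{\rm al}=O(\log^2M/M)$ in probability, both uniformly over all positive DC-CPDs and for the output of Table I.

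(b) If two kernels are equivalent and $\Psi=\nu^2I/2$, there is $\gamma>0$ such that, with probability tending to one, $\Sigma$ has a positive DC-CPD with $\varepsilon\ge\gamma$.

The proof is in Appendix III. The criterion does not involve $N$, so *two sensors give asymptotic uniqueness exactly when any larger number does*. For instance, the kernels $\exp(-|\omega-\omega'|/w_r)$ on $[0,1]$ satisfy (a) for any number of distinct correlation lengths $w_r$.

### B. Local coupling

*Theorem 1* also applies when only nearby datasets are correlated. Let $c_r^{(m,n)}=k_r(m-n)$, with indices modulo $M$. Suppose that $\sum_j|k_r(j)k_t(j)|\le(1-\gamma)\|k_r\|\|k_t\|$ for $r\ne t$. Expanding the square in (2) and applying Young's convolution inequality gives (A2) with $d=\gamma\min_r\|k_r\|^2$.

Take $k_r(j)=\max\{0,1-|j|/(rw)\}$, with integer $w$ and $M\ge2Rw$. Then $\lambda=Rw$. The limiting triangular profiles are not proportional, so for fixed $R$ and large $w$ we can take $d$ proportional to $w$. The error is therefore $O(\log^2w/w)$, uniformly in $M$.

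### C. Role of the assumptions

First, zero error cannot be expected in general. Let $R\ge N^2$ and $C_r\succ0$, with generic mixing matrices. The matrices $a_r^{(m)}a_r^{(n)H}$ span $\mathbb C^{N\times N}$ for each $(m,n)$. Any sufficiently small change of the $A^{(m)}$ can thus be compensated by small Hermitian changes of the $C_r$, which preserve positivity.

Second, some $d>0$ is necessary for every $N$. Suppose the left side of (2) vanishes for $r\ne t$ and $(x,y)\ne0$. The diagonal terms give $x=y$. The skew-Hermitian matrices $S_m=x_me_re_t^T-x_m^*e_te_r^T$ then satisfy $S_mG_mG_n^H=G_mG_n^HS_n$. Hence $A^{(m)}\exp(\phi S_m)$ yields the same $\Sigma$ for every real $\phi$.

Third, the coupling must grow for the ambiguity to vanish. If $\Psi=\nu^2I/2$, any changes of the $A^{(m)}$ of norm at most $1/(6\sqrt{NR}\,\lambda)$ can be absorbed into $\Psi$, however large $M$ is.

### D. Complexity, finite samples and limitations

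The cost of Table I is dominated by an eigenproblem of size at most $(NM)^2$, and is $O(N^6M^6)$ flops.

Sampling errors are covered by the noise term. If a sample covariance satisfies $\|\hat\Sigma-\Sigma\|\le1$, then $\hat\Sigma+I$ has the form (1) with $\nu^2+2$ in place of $\nu^2$. For $T$ independent circular Gaussian observations, $\mathbb E\|\hat\Sigma-\Sigma\|_F^2=(\operatorname{tr}\Sigma)^2/T$. Thus $T\ge K^\kappa M^2$ observations suffice.

We have not optimized $\kappa$, and we make no claim about numerical performance at practical sizes. Assumption (A1) excludes mixing matrices that vary smoothly with $m$ without any independent perturbation. Finally, for comparable $d$ and $\lambda$, uniqueness needs only $d\to\infty$, whereas our guarantee for the algorithm needs $d\gg\sqrt M\log M$. We do not know whether this gap can be closed in polynomial time.

## VI. Conclusion

The limit of $N^2$ sources belongs to the unconstrained DC-CPD and does not apply to second-order J-BSS itself. With positive semidefinite source covariances and sufficiently many coupled datasets, two sensors per dataset determine the mixing matrices of any number of Gaussian sources to any prescribed accuracy. For populations of datasets, the only obstruction is one that is already present for determined mixtures, and in its absence the mixing matrices can be computed in polynomial time.

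## Appendix I: Proof of Lemma 2

Fix $k\in\{1,2\}$. A standard Gaussian matrix has independent circular complex entries of variance one.

*(i) A small-ball estimate.* Put $\beta=\rho/(5\sqrt R)$. We claim that, for every fixed $W\in\mathbb C^{R\times k}$,

$$\Pr\{\sigma_k(A^{(m)}W)<\beta\,\sigma_k(W)\}\le1/5.\tag{15}$$

By a QR factorization, we may assume that $W$ has orthonormal columns. For a row $a^T$ of $A^{(m)}$ and a unit vector $z$, we have $\Pr\{|a^Tz|<h\}\le Rh^2/\rho^2$. This follows by conditioning on all entries except one for which $|z_r|\ge R^{-1/2}$, and it settles $k=1$.

For $k=2$, the event in (15) forces one of the first two rows of $A^{(m)}W$ to lie within $\sqrt2\beta$ of the span of the other. Conditioning on the other row bounds each of these two probabilities by $2R\beta^2/\rho^2=2/25$.

*(ii) A uniform counting bound.* Let

$$\tau^2=4R+2\log\lambda,\qquad b=1+\sqrt{NR}\,\tau,\qquad b'=b/\beta+\tau.$$

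Then $b'^2\lesssim\ell_0$. For a matrix $\Xi$ with $k$ columns in $\mathcal H$, define

$$\chi_m(\Xi)=\begin{cases}0,&\sigma_k(G_m\Xi)<b/\beta,\\ 1,&\sigma_k(G_m\Xi)\ge b/\beta\ \text{ and }\ \sigma_k(A^{(m)}G_m\Xi)<b,\\ -1,&\text{otherwise.}\end{cases}$$

For fixed $\Xi$ these variables are independent, and (15) gives $\mathbb E\exp\chi_m(\Xi)\le\max\{1,\mathrm e/5+1/\mathrm e\}=1$.

Let $Z$ be an independent standard Gaussian matrix of the size of $\Xi$. By Fubini's theorem and Markov's inequality, with probability at least $1-\zeta$ over the mixing matrices,

$$\mathbb E_Z\exp\sum_m\chi_m(Z)\le1/\zeta.$$

We work on this event, which does not involve $\Psi$.

The relative entropy of the law of $\Xi+Z$ with respect to that of $Z$ is $\|\Xi\|_F^2$. The variational inequality $\mathbb E_{P'}f\le\mathrm{KL}(P'\|P)+\log\mathbb E_P\mathrm e^f$ therefore gives, simultaneously for all $\Xi$,

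$$\mathbb E_Z\sum_m\chi_m(\Xi+Z)\le\|\Xi\|_F^2+\log(1/\zeta).\tag{16}$$

If $\|G_mZ\|\le\tau$ and $\sigma_k(A^{(m)}G_m\Xi)<1$, then $\chi_m(\Xi+Z)\ge0$. If in addition $\sigma_k(G_m\Xi)\ge b'$, then $\chi_m(\Xi+Z)=1$. Hence, in all cases,

$$\chi_m(\Xi+Z)\ge\mathbf 1\{\sigma_k(G_m\Xi)\ge b'\}-2\cdot\mathbf 1\{\|G_mZ\|>\tau\}-2\sigma_k^2(A^{(m)}G_m\Xi).$$

Since $G_mG_m^H=I$, the matrix $G_mZ$ is standard Gaussian, and $\Pr\{\|G_mZ\|>\tau\}\le2^{Rk}\mathrm e^{-\tau^2/2}\le1/\lambda$. Put $S(\Xi)=\|\Xi\|_F^2+2\sum_m\sigma_k^2(A^{(m)}G_m\Xi)$. Then (16) implies

$$\#\{m:\sigma_k(G_m\Xi)\ge b'\}\le S(\Xi)+\log(1/\zeta)+2M/\lambda.\tag{17}$$

*(iii) Summation over scales.* Apply (17) to $b'\Xi/\sqrt u$ and integrate over $1\le u\le\lambda$. This gives

$$\sum_m\min\{\sigma_k^2(G_m\Xi),\lambda\}\le3M+b'^2S(\Xi)\log\lambda+\lambda\log(1/\zeta).$$

Since $\lambda\le M$ and $\sum_m\|E_m\Xi\|^2\le\nu^2\|\Xi\|_F^2$, we obtain

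$$\sum_m\min\{\sigma_k^2(G_m\Xi),\lambda\}\lesssim\ell_0^2\Big(M+\|\Xi\|_F^2+\sum_m\sigma_k^2(F_m\Xi)\Big).\tag{18}$$

*(iv) Passage to operators.* In (18), take $\Xi=XG^HW$, where $W\in\mathbb C^{RM\times k}$ is standard Gaussian, and average over $W$. We have $\mathbb E\|\Xi\|_F^2\le2RM$.

Let $Y_m=G_mXG^H$, and let $V$ hold its first $k$ right singular vectors. Then $\sigma_k(Y_mW)\ge\sigma_k(Y_m)\sigma_k(V^HW)$. The last factor is at least one with a positive absolute probability. Since $\sigma_k^2(Y_m)\le\lambda$, it follows that

$$\sum_m\sigma_k^2(Y_m)\lesssim\ell_0^2\Big(M+\mathbb E\sum_m\sigma_k^2(F_mXG^HW)\Big).$$

For (a), take $k=2$, so that the last sum vanishes. For (b), take $k=1$. The expectation is then $\|FXG^H\|_F^2\le\nu^2RM$, and $\|Y_m\|_F^2\le R\sigma_1^2(Y_m)$. ∎

## Appendix II: Proof of Lemma 3

We use the following case of the matrix Chernoff bound [14, Theorem 1.1]. If independent positive semidefinite $n\times n$ matrices have norms at most $1/k$ and expectations summing to $I$, then their sum is $\succeq I/2$ with probability at least $1-n\mathrm e^{-k/8}$.

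Let $f_m$ be independent positive semidefinite Hermitian forms on $\mathbb C^n$ with $f_m(z)\le b\|z\|^2$, and let $k=\lceil8\log(n/\zeta)\rceil$. Append $k$ copies of $b\|z\|^2$, and normalize the total expectation to $I$. The bound shows that, with probability at least $1-\zeta$,

$$\sum_m\mathbb Ef_m(z)\le2\sum_mf_m(z)+kb\|z\|^2\quad\text{for all }z.\tag{19}$$

In each application below, $b\lesssim1$ and $n\le(R+N)^2M^2$, so $kb\lesssim\ell$.

Let $(a_1,\dots,a_R)$ be a row of a mixing matrix, or its conjugate, and let $y_1,\dots,y_R$ be fixed vectors. By (A1), each of the events $\|\sum_ta_ty_t\|\ge\frac\rho2\max_t\|y_t\|$ and $|a_r|\ge\rho/2$ has probability at least $3/4$. Hence

$$\mathbb E\Big\|\sum_ta_ty_t\Big\|^2\ge\mathbb E\Big\{|a_r|^2\Big\|\sum_ta_ty_t\Big\|^2\Big\}\gtrsim\sum_t\|y_t\|^2.\tag{20}$$

Write $u_m=u_m^0+u_m'$ and $v_m=v_m^0+v_m'$, where the primed vectors are the components in $\mathcal H_0$. Then $\sum_mu_m'u_m'^H\preceq\nu^2I$. Consequently, for arbitrary $y_m\in\mathcal H$,

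$$\sum_m|z^H(y_m\wedge u_m')|^2\le4\nu^2\|z\|^2\max_m\|y_m\|^2,\tag{21}$$

and the same holds for $v_m'$. None of the three forms below depends on $\Psi$.

(a) Take $f_m(\xi)=\|A^{(m)}G_m\xi\|^2$. By (20), $\mathbb Ef_m(\xi)\gtrsim\|G_m\xi\|^2$. Also, $\sum_mf_m(\xi)\le2\|F\xi\|^2+2\nu^2\|\xi\|^2$. Apply (19).

(b) Take $f_m(z)=|z^H(u_m^0\wedge v_m^0)|^2$. Applying (20) to the two independent rows gives

$$\mathbb Ef_m(z)\gtrsim\sum_{r,t}|z^H(g_r^{(m)}\wedge g_t^{(m)})|^2.$$

For $z\perp\mathcal W$ we have $z^H(u_m^0\wedge v_m^0)=-z^H(u_m^0\wedge v_m'+u_m'\wedge v_m)$, so (21) gives $\sum_mf_m(z)\lesssim\|z\|^2$. By (19),

$$\sum_{m,r,t}|z^H(g_r^{(m)}\wedge g_t^{(m)})|^2\lesssim\ell\|z\|^2.$$

The claim follows from (21) and the expansion

$$P_ru_m\wedge u_m=\sum_ta_{1r}^{(m)*}a_{1t}^{(m)*}\,g_r^{(m)}\wedge g_t^{(m)}+P_ru_m\wedge u_m'.$$

(c) Take $f_m(Y)=\sum_r|a_{1r}^{(m)}|^2\|J_{r,m}Yu_m^0\|^2$. The projectors are deterministic, so (20) gives $\mathbb Ef_m(Y)\gtrsim\sum_r\|J_{r,m}YG_m^H\|_F^2$. Apply (19), and replace $u_m^0$ by $u_m$ using $\sum_m\|Yu_m'\|^2\le\nu^2\|Y\|_F^2$. ∎

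## Appendix III: Proof of Theorem 4

(a) Suppose that no such $\gamma$ exists. Then, for some pair $(r,t)$ and along a sequence $M\to\infty$, there are vectors with $\|x\|^2+\|y\|^2=M$ for which the left side of (2) is $o(M^2)$. If $r=t$, they also satisfy $\sum_m(x_m+y_m)=0$. Replacing the diagonal entries of $C_r$ and $C_t$ by the kernel values changes the sum by only $O(M)$.

Along a subsequence, the measures $M^{-1}\sum_mx_m\delta_{\omega_m}$ and $M^{-1}\sum_my_m\delta_{\omega_m}$ converge weakly. By the Cauchy–Schwarz inequality, the limits have square-integrable densities $x(\omega)$ and $y(\omega)$. Testing against continuous functions gives

$$x(\omega)\,k_t(\omega,\omega')=k_r(\omega,\omega')\,y(\omega')\quad\text{almost everywhere.}\tag{22}$$

For each kernel $k$, the averages $M^{-1}\sum_n|k(\omega,\omega_n)|^2$ converge uniformly to a positive continuous function. The two square terms in the expansion of (2), divided by $M^2$, thus have a sum bounded away from zero. The cross term, divided by $M^2$, converges to $-2\operatorname{Re}\iint xk_tk_r^*y^*$. Hence neither density is zero.

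Multiplying (22) by $k_t^*$ and integrating over $\omega'$ shows that $x$ has a continuous version. The same holds for $y$, so (22) holds everywhere. Note that the kernels do not vanish near the diagonal.

If $r=t$, then $x(\omega)=y(\omega')$ at nearby points. By connectedness, $x$ and $y$ equal the same constant. The centering condition makes this constant zero, a contradiction.

If $r\ne t$, then at nearby points $x(\omega)=0$ if and only if $y(\omega')=0$. The two functions thus have the same zero set, which is open and closed, and hence empty. On the diagonal, (22) gives $x^*y>0$. Hermitian symmetry of the kernels gives $x(\omega')^*y(\omega')=x(\omega)y(\omega)^*$ at nearby points. So $x^*y$ is a constant $\beta>0$, and (22) makes $k_r$ and $k_t$ equivalent with $h=\sqrt\beta/x$. This is again a contradiction.

The error bounds follow from *Theorems 1* and *2*, since $\lambda\le M$.

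(b) Let $k_r$ and $k_t$ be equivalent. The function $h$ is bounded and bounded away from zero. Keep all source covariances and all other columns, and put

$$\tilde a_r^{(m)}=a_r^{(m)}\cos\phi+h(\omega_m)\,a_t^{(m)}\sin\phi,\qquad\tilde a_t^{(m)}=a_t^{(m)}\cos\phi-h(\omega_m)^{-1}a_r^{(m)}\sin\phi.$$

The off-diagonal blocks of $\Sigma_r+\Sigma_t$ are unchanged, and its diagonal blocks change by $O(\phi)$, uniformly in $m$. For a small fixed $\phi>0$, this change can be absorbed into $\Psi$.

For every $j$, the upper $2\times2$ minor of $[a_r^{(m)},\tilde a_j^{(m)}]$ equals that of $[a_r^{(m)},a_{j'}^{(m)}]$, for some $j'\ne r$, times a factor bounded away from zero. By (A1), with probability at least $1/2$, all these minors exceed a fixed positive constant in modulus. In that event, $a_r^{(m)}$ is at a distance bounded below from every line $\mathbb C\,\tilde a_j^{(m)}$. These events are independent over $m$, and the law of large numbers completes the proof. ∎

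## References

[1] M. Anderson, G.-S. Fu, R. Phlypo, and T. Adalı, "Independent vector analysis: Identification conditions and performance bounds," *IEEE Trans. Signal Process.*, vol. 62, 2014. arXiv:1303.7474.

[2] D. Lahat, C. Jutten, and H. Shapiro, "Schur's lemma for coupled reducibility and coupled normality," *SIAM J. Matrix Anal. Appl.*, vol. 40, 2019. arXiv:1811.08467.

[3] M. Sørensen and L. De Lathauwer, "Coupled canonical polyadic decompositions and (coupled) decompositions in multilinear rank-$(L_{r,n},L_{r,n},1)$ terms—Part I: Uniqueness," *SIAM J. Matrix Anal. Appl.*, vol. 36, pp. 496–522, 2015.

[4] X.-F. Gong, Q.-H. Lin, F.-Y. Cong, and L. De Lathauwer, "Double coupled canonical polyadic decomposition for joint blind source separation," *IEEE Trans. Signal Process.*, vol. 66, 2018. arXiv:1612.09466.

[5] X.-F. Gong, Q.-H. Lin, F.-Y. Cong, and L. De Lathauwer, "Double coupled canonical polyadic decomposition of third-order tensors: Algebraic algorithm and relaxed uniqueness conditions," *Signal Process. Image Commun.*, vol. 73, 2019.

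[6] K. Wang and A. Seigal, "Identifiability of overcomplete independent component analysis," arXiv:2401.14709, 2024.

[7] Ö. Yılmaz and S. Rickard, "Blind separation of speech mixtures via time-frequency masking," *IEEE Trans. Signal Process.*, vol. 52, 2004.

[8] G. Chamberlain and M. Rothschild, "Arbitrage, factor structure, and mean-variance analysis on large asset markets," *Econometrica*, vol. 51, 1983.

[9] A. Bhaskara, M. Charikar, A. Moitra, and A. Vijayaraghavan, "Smoothed analysis of tensor decompositions," in *Proc. STOC*, 2014.

[10] L. P. Hughston, R. Jozsa, and W. K. Wootters, "A complete classification of quantum ensembles having a given density matrix," *Phys. Lett. A*, vol. 183, 1993.

[11] J. Langford and J. Shawe-Taylor, "PAC-Bayes & margins," in *Proc. NIPS*, 2002.

[12] L. De Lathauwer, "A link between the canonical decomposition in multilinear algebra and simultaneous matrix diagonalization," *SIAM J. Matrix Anal. Appl.*, vol. 28, 2006.

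[13] S. E. Leurgans, R. T. Ross, and R. B. Abel, "A decomposition for three-way arrays," *SIAM J. Matrix Anal. Appl.*, vol. 14, 1993.

[14] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.
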